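# Black-Box AUC Optimization vs. Error Rate Minimization: Sharp Asymptotics for the Number of Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

The error rate of a classifier does not determine its *area under the ROC curve* (AUC). We determine how much can be gained from this difference in a black-box model. A classifier makes $k\le N/2$ errors on $N$ examples whose labels are hidden and whose class sizes are known. We may evaluate arbitrary classifiers on these examples, and must find a perfect one. Let $L=\ln\binom Nk$. As $k\to\infty$, the number of evaluations needed for success with high probability is asymptotic to $L/\ln\sqrt k$ if the error rate is reported, to $L/\ln(N\sqrt k)$ if the exact AUC is reported, and to $L/\ln(Nk)$ if both are. The lower bounds hold for adaptive randomized procedures, and the upper bounds are attained without adaptivity. Thus one AUC value is asymptotically worth $1+2\ln N/\ln k\ge3$ error rates, and it loses none of this worth when the error rate is also known. For exact AUC values and $k\ge(\log_2N)^5$, we give a deterministic polynomial-time algorithm matching the lower bound.

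## 1 Motivation

Classifiers are often tuned against labels that the designer cannot see. In a competition, for example, a participant submits predictions for a test set and receives only an error rate or an AUC value. Which criterion is reported decides how quickly the participant can optimize it, and how quickly the test labels are disclosed.

Cortes and Mohri [3] computed the mean and variance of the AUC over all classifications with $k$ errors, taken to be equiprobable. For classes of equal size, the mean is just the accuracy. Their case for optimizing the AUC directly therefore rests on its variance. They did not determine how large a gain this variance allows, and their formula no longer applies once a classifier is chosen in view of earlier evaluations.

Ling, Huang and Zhang [10] argued that the AUC is the more discriminating criterion. Whitehill showed how reported AUC values can be exploited [15] and counted the labelings compatible with one value [16]. These works do not determine the number of evaluations needed. For unrestricted labels, the best bounds we know from the literature differ by a factor of four. Counting the possible AUC values shows that about $N/(2\log_2N)$ evaluations are necessary. Using two-valued scores to simulate coin weighing [2, 9] shows that about $2N/\log_2N$ suffice.

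We show that the correct constant is $2/3$, and we solve the problem for every number of errors $k\to\infty$ with $k\le N/2$. With known class sizes, arbitrary classifiers allowed, and $L=\ln\binom Nk$, the number of evaluations is as follows, up to a factor $1+o(1)$.

| Report | General $k$ | $k=\lfloor N/2\rfloor$ |
|---|---|---|
| Error rate | $L/\ln\sqrt k$ | $2N/\log_2N$ |
| Exact AUC | $L/\ln(N\sqrt k)$ | $\frac23N/\log_2N$ |
| Both | $L/\ln(Nk)$ | $\frac12N/\log_2N$ |

Our subject is the last two rows. The first row is the coin weighing problem and serves as the baseline. Its non-adaptive lower bounds go back to [7, 5], and matching upper bounds in various ranges of $k$ appear in [2, 9, 1, 14, 8]. Our proofs treat the three rows together, and also cover rounded AUC values.

## 2 Definition and properties of the model

Consider $N$ examples with labels $y\in\{0,1\}^N$, of which $m$ are positive and $n=N-m$ negative. As in [3], a classifier consists of a strict ranking and a threshold. The ranking is a permutation $\pi$ of $\{1,\dots,N\}$, and the examples ranked above the threshold are classified as positive. By the Wilcoxon-Mann-Whitney formula, the AUC is

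$$A=\frac{W-m(m+1)/2}{mn},\qquad\text{with}\qquad W=\sum_{i=1}^N\pi(i)\,y_i. \tag{1}$$

For known class sizes, reporting $A$ is thus the same as reporting the rank sum $W$. We work with $W$ throughout.

A *procedure* is given a reference classification $y^0\in\{0,1\}^N$, the class sizes, and the size $k\le N/2$ of the *error set* $D=\{i:y_i\ne y_i^0\}$. It evaluates classifiers of its choice, each of which may depend on the earlier reports. It succeeds if it then outputs $D$. Since $m$ is known, this is equivalent to producing a ranking with AUC one, or a classifier with no errors. Taking $y^0=0$ and $k=m$ gives the case where only the class sizes are known, so uneven class distributions are included.

To allow for rounding, fix an integer $\Delta$ with $1\le\Delta\le N/2$ and let $q=N/\Delta$. An *AUC report* is the number $\lfloor W/\Delta\rfloor$. It is exact when $\Delta=1$, that is, when $q=N$. An *error report* is the number of errors of the classifier evaluated. Define

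$$\kappa=\begin{cases}\sqrt k&\text{for error reports,}\\ q\sqrt k&\text{for AUC reports,}\\ qk&\text{if both are given for each classifier.}\end{cases} \tag{2}$$

We will show that the critical number of evaluations is $L/\ln\kappa$. Limits are taken as $k\to\infty$, uniformly in $N\ge2k$, $y^0$ and $\Delta$. The letters $c$ and $C$ denote positive absolute constants. We will often use

$$L\ge k\ln(N/k)\ge k\ln2,\qquad \sqrt k\le\kappa\le N^2. \tag{3}$$

In particular $L/\ln\kappa\to\infty$: it is at least $k/4$ if $N\ge k^2$, and at least $k\ln2/(4\ln k)$ otherwise.

## 3 The Lower Bound

An integer-valued report with standard deviation $\sigma\ge1$ has entropy at most $\ln\sigma+O(1)$. This is the classical route to non-adaptive lower bounds [12]. For an adaptive procedure, the earlier reports correlate the labels, and the conditional variance of a report can be much larger than its unconditional variance. We show that this cannot happen often.

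Fix a deterministic procedure making $T$ evaluations, and let $D$ have an *arbitrary* distribution over sets of size $k$. Let the history $\mathcal H_t$ consist of $m$ and the reports on the first $t$ classifiers. Define a probability vector $p_t$ by

$$p_t(i)=\frac1k\Pr(i\in D\mid\mathcal H_t).$$

We write $H$ for entropy in natural units. The first lemma is a standard estimate for martingales of probability vectors. Similar estimates are used in repeated games [11] and in the analysis of Thompson sampling [13].

**Lemma 1** *The vectors $p_t$ satisfy*

$$\sum_{t=1}^T\mathbb E\,\|p_t-p_{t-1}\|_1^2\le2\ln(N/k). \tag{4}$$

*Proof.* Since $\mathbb E[p_t\mid\mathcal H_{t-1}]=p_{t-1}$, the expected relative entropy is

$$\mathbb E\sum_ip_t(i)\ln\frac{p_t(i)}{p_{t-1}(i)}=\mathbb E\,H(p_{t-1})-\mathbb E\,H(p_t).$$

By Pinsker's inequality, the left-hand side is at least $\frac12\mathbb E\|p_t-p_{t-1}\|_1^2$. Now sum over $t$. We have $H(p_0)\le\ln N$, and $H(p_T)\ge\ln k$ because no entry of $p_T$ exceeds $1/k$. □

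**Lemma 2** *Let $1\le T\le L$ and $R\ge1$. Let $Y_t=a_t+\sum_{i\in D}g_t(i)$, where $a_t$ and $g_t$ are determined by $\mathcal H_{t-1}$ and $|g_t(i)|\le R$. If $Z_t=\lfloor Y_t\rfloor$ is determined by $\mathcal H_t$, then*

$$\sum_{t=1}^TH(Z_t\mid\mathcal H_{t-1})\le T\ln\Big(11R\sqrt{kL/T}\Big). \tag{5}$$

*Proof.* We have

$$\mathbb E[Y_t\mid\mathcal H_{t-1}]=a_t+k\langle g_t,p_{t-1}\rangle,\qquad \mathbb E[Y_t\mid\mathcal H_t]=a_t+k\langle g_t,p_t\rangle.$$

The second quantity lies in $[Z_t,Z_t+1)$. Thus,

$$\big|Z_t-\mathbb E[Y_t\mid\mathcal H_{t-1}]\big|\le1+Rk\,\|p_t-p_{t-1}\|_1.$$

A variance is at most the mean squared distance from any fixed point. Lemma 1 and Eq. (3) therefore give

$$\sum_{t=1}^T\mathbb E\operatorname{Var}(Z_t\mid\mathcal H_{t-1})\le2T+4R^2k^2\ln(N/k)\le2T+4R^2kL. \tag{6}$$

Every integer-valued variable satisfies $H(Z)\le\frac12\ln\big(2\pi e(\operatorname{Var}Z+\frac1{12})\big)$ [4]. Apply this conditionally on each history. By concavity of the logarithm, the left-hand side of Eq. (5) is at most

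$$\frac T2\ln\Big(2\pi e\Big(\frac{25}{12}+\frac{4R^2kL}T\Big)\Big).$$

The lemma follows since $R^2kL/T\ge1$ and $2\pi e\cdot\frac{73}{12}<121$. □

**Proposition 1** *Consider any of the three kinds of report in Eq. (2). For $1\le T\le L$, a deterministic adaptive procedure making at most $T$ evaluations succeeds on at most*

$$(k+1)\,(121\,\kappa L/T)^T \tag{7}$$

*error sets. For fixed $\epsilon\in(0,1)$, a randomized adaptive procedure making at most $(1-\epsilon)L/\ln\kappa$ evaluations succeeds on a uniformly random error set with probability at most $e^{-(\epsilon-o(1))L}$.*

*Proof.* We may assume that exactly $T$ evaluations are made. Let $\mathcal F$ be the family of error sets on which the procedure succeeds, assumed non-empty, and let $D$ be uniform on $\mathcal F$. Then $D$ and $\mathcal H_T$ determine each other, so $\ln|\mathcal F|=H(\mathcal H_T)$.

The number $m$ is determined by how many elements of $D$ have $y_i^0=1$. Hence $H(\mathcal H_0)\le\ln(k+1)$.

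Both reports have the form required by Lemma 2. The number of errors of a classifier is its distance to $y^0$ plus a term $\pm1$ for each $i\in D$, so we can take $R=1$. For the AUC report,

$$\frac W\Delta=\frac1\Delta\sum_i\pi(i)y_i^0+\sum_{i\in D}\frac{(1-2y_i^0)\pi(i)}\Delta,$$

so we can take $R=q$. The chain rule and Lemma 2 give Eq. (7). When both reports are given, we use subadditivity of entropy and apply the lemma twice with the same histories.

For the second statement, fix the random choices of the procedure and let $T=\lfloor(1-\epsilon)L/\ln\kappa\rfloor$. For fixed $\epsilon$, we have $L/T=O(\ln\kappa)$. The logarithm of Eq. (7) is then at most

$$\ln(k+1)+T\big(\ln\kappa+O(\ln\ln\kappa)\big)\le(1-\epsilon+o(1))L.$$

There are $e^L$ error sets in all, which proves the claim. □

The proof uses only the size of the ranks. It also applies to scores with ties counted as one half: $W$ is then a sum of midranks, and we apply Lemma 2 to the integer $2W$ with $R=2N$. The asymptotic bound is unchanged.

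The argument can be compared directly with [3]. For $k\le m=n$, the variance of the AUC computed there is of order $k/m^2$. For exact reports, the proof of Eq. (6) has no rounding term, and for $m=n$ it gives

$$\frac1T\sum_{t=1}^T\mathbb E\operatorname{Var}(A_t\mid\mathcal H_{t-1})\le\frac{8k}{m^2}\cdot\frac LT.$$

Here the classifiers are chosen adaptively, and the error sets need not be equiprobable. At the critical number of evaluations, the average variance thus exceeds that of [3] by a factor of at most $O(\ln N)$.

## 4 The Upper Bound

We now show that independent uniformly random rankings, thresholded at $N/2$, match Proposition 1. We must bound the probability that two labelings receive the same report.

We use the Erdős-Littlewood-Offord inequality [6]. If $d_1,\dots,d_h\ge d>0$ and the signs are independent and fair, then $\sum_s\pm d_s$ lies in any given half-open interval of length $2d$ with probability at most

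$$2^{-h}\binom h{\lfloor h/2\rfloor}\le\frac1{\sqrt{h+1}}. \tag{8}$$

**Lemma 3** *Let $N\ge24$, and let $z\in\{-1,0,1\}^N$ have $j\ge1$ entries equal to $1$ and $j$ entries equal to $-1$. For a uniformly random ranking $\pi$, define*

$$U=\sum_{i:\,\pi(i)>N/2}z_i,\qquad V=\sum_i\pi(i)z_i.$$

*Then, for every integer $v$,*

$$\Pr(U=0)\le\frac C{\sqrt j},\qquad\Pr(V=v)\le\frac C{N\sqrt j},\qquad\Pr(U=0,\,V=v)\le\frac C{Nj}. \tag{9}$$

*Moreover, $\Pr(U=0)\le7/8$ and $\Pr(|V|<N/2)\le7/8$.*

*Proof.* Fix $t=\lfloor j/16\rfloor$ disjoint pairs of examples, each containing one entry $1$ and one entry $-1$. They use at most $N/16$ examples. Among the unpaired examples, let $G$ be the set carrying the most frequent value of $z$, so that $|G|\ge N/4$. Let $i_0$ be an unpaired example with a different value. One exists because $t<j$.

Call a pair *crossing* if its ranks lie on opposite sides of the threshold. Call it *long* if they lie on the same side and differ by at least $N/8$. Let $h_1$ and $h_2$ be the numbers of crossing and long pairs.

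Reveal the ranks of the pairs one example at a time. Once the first member of a pair is placed, the number of free ranks making the pair long is at least

$$\frac{N-1}2-\Big(\frac N4+1\Big)-\frac N{16}\ge\frac N8.$$

There are also at least $N/8$ free ranks making it crossing. Thus each of $h_1$ and $h_2$ stochastically dominates a binomial variable with parameters $t$ and $1/8$. It follows that

$$\mathbb E\frac1{h_1+1},\ \ \mathbb E\frac1{h_2+1}\ \le\ \frac8{t+1}\ \le\ \frac{128}j. \tag{10}$$

Now condition on the set of two ranks occupied by each pair, on the set of ranks occupied by $G\cup\{i_0\}$, and on the ranks of all other examples. The orders within the pairs are independent fair signs $\eta_s$. Independently of them, $r=\pi(i_0)$ is uniform on a set of at least $N/4$ ranks. If $d_s$ is the difference between the ranks of pair $s$, then

$$U=U_0+\sum_{s\text{ crossing}}\eta_s+\gamma\,1_{r>N/2},\qquad V=V_0+\sum_s\eta_sd_s+\gamma r,$$

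where $U_0$, $V_0$ and $\gamma\in\{\pm1,\pm2\}$ are fixed. For each side of the threshold on which $r$ may lie, Eq. (8) shows that the crossing signs give $U=0$ with probability at most $(h_1+1)^{-1/2}$.

Next fix the signs of all pairs that are not long. For $V=v$ to hold, the contribution of the long pairs must lie in a fixed half-open interval of length $2N$. Dividing this interval into eight parts and using Eq. (8) bounds the probability of this by $8(h_2+1)^{-1/2}$. At most one value of $r$ then gives $V=v$.

The three conditional probabilities are therefore at most

$$\frac1{\sqrt{h_1+1}},\qquad\frac{32}{N\sqrt{h_2+1}},\qquad\frac{64}{N\sqrt{(h_1+1)(h_2+1)}},$$

where the last bound sums over the two sides for $r$. Eq. (10) and the Cauchy-Schwarz inequality give Eq. (9).

For the last statement, take a single pair with entries $1$ and $-1$. With probability at least $1/4$, its ranks differ by at least $N/2$, and the pair is then crossing. Exchanging its two ranks changes $U$ by $2$ and $V$ by at least $N$. So at most one of the two orders has $U=0$, and at most one has $|V|<N/2$. □

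**Proposition 2** *Consider any of the three kinds of report in Eq. (2), and fix $\epsilon>0$. Evaluate $T=\lceil(1+\epsilon)L/\ln\kappa\rceil$ independent uniformly random rankings with threshold $N/2$. For every error set $D$, with probability $1-o(1)$, no other set of size $k$ is consistent with the class sizes and the reports.*

*Proof.* Let $D'\ne D$ have size $k$ and define a labeling $y'$ with the same class sizes. Then $z=y-y'$ satisfies the assumption of Lemma 3 with $j=|D\setminus D'|$. The two labelings have the same error report exactly when $U=0$. They can have the same AUC report only if $|V|<\Delta$. Let $P(D')$ be the probability that one evaluation fails to separate them, and let $j_0=k/\ln^2k$.

If $j>j_0$, Eq. (9) gives

$$P(D')\le\frac{C\ln^2k}\kappa=\kappa^{-1+o(1)},$$

where for AUC reports we sum over fewer than $2\Delta$ values of $v$. The probability that any such $D'$ survives is at most $e^L\kappa^{-(1-o(1))T}=o(1)$.

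For $j\le j_0$, set $q=1$ in the case of error reports alone. In all three cases, Lemma 3 gives $P(D')\le\min(7/8,C/q)$, and so $\ln(1/P(D'))\ge c(1+\ln q)$. Since $\ln\kappa\le(1+\ln q)\ln k$, we obtain

$$P(D')^T\le e^{-cL/\ln k}.$$

Such a set $D'$ is specified by $D\setminus D'$ and $D'\setminus D$, so there are at most $(eN/j_0)^{2j_0}$ of them. By Eq. (3), the logarithm of this number is $O(L\ln\ln k/\ln^2k)=o(L/\ln k)$. A union bound completes the proof. □

Propositions 1 and 2 prove the table of Section 1. They have three consequences.

* With exact reports, AUC optimization needs fewer evaluations than error rate minimization by a factor asymptotic to $1+2\ln N/\ln k$. The factor is three at a constant error rate and five when $k=\sqrt N$. No adaptive strategy for the AUC can increase it.
* For the joint report, $\ln\kappa$ is the *sum* of its values for the separate reports. The dependence between the two criteria described in [3] makes neither of them redundant to first order.
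* The advantage of the AUC requires precision. When $\Delta=\lfloor N/2\rfloor$, an AUC report is asymptotically worth one error report, although the two still add.

## 5 Algorithmic Results

Proposition 2 leaves us to find $D$ by exhaustive search. For exact AUC values, we now attain the same bound deterministically and in polynomial time. Let $\ell=\log_2N$, assume that $N$ is large, and set

$$b=\lfloor\ell\rfloor,\qquad Q=\text{the least odd integer}\ \ge2^{\sqrt\ell},\qquad\rho=\Big\lfloor\log_2\frac N{2bQ}\Big\rfloor=\ell-O(\sqrt\ell).$$

A *cycle* is a list of distinct examples $(i_1,\dots,i_r)$ with $2\le r\le b$, together with integer steps $w_1,\dots,w_{r-1}\in[1,Q]$. Its *value* is

$$\sum_{s<r}w_s\,(y_{i_s}-y_{i_r}). \tag{11}$$

A *probe* is a collection of disjoint cycles using at most $N/(4b)$ examples. Its value is the sum of the values of its cycles.

The next lemma evaluates many probes at once. Its triangular decoding comes from the detecting matrices of Lindström [9] and Cantor and Mills [2], in the Fourier form given by Bshouty [1]. The additional step is to realize multipliers as large as $2^\rho$ within strict rankings, where no two examples may share a rank.

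**Lemma 4** *Let $\nu$ be an integer with $2\le2^\nu\le N$. Consider pairwise disjoint probes $g$ with values $\phi_g=u_g+\delta v_g$. Assume that the integers $u_g$ and $\delta\ge1$ are known, and that $v_g\in\{0,\dots,2^{\beta_g}-1\}$ with known integers $\beta_g\ge1$. Then all the $\phi_g$ can be computed in polynomial time from at most*

$$\frac{\sum_g\beta_g}{(1-2^{-\nu})(\rho+\nu/2)}+5b\,2^\nu \tag{12}$$

*exact AUC values. The rankings used depend only on the probes, the $\beta_g$ and $\nu$.*

*Proof.* Group the probes greedily into at most $5b$ families, each using at most $N/(2b)$ examples. Each family is divided into batches as follows.

A batch has one *slot* for each non-empty set $a\subseteq\{1,\dots,\nu\}$. A probe $g$ occupies $\beta_g$ bits. We keep adding probes to slot $a$ as long as the number of bits already there is at most $\rho+|a|-1$. Let $e_g$ be the number of bits in the slot just before $g$ is added. A full batch holds at least

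$$\sum_{a\ne\emptyset}(\rho+|a|)\ge(2^\nu-1)(\rho+\nu/2)$$

bits, and each family has at most one batch that is not full. It therefore suffices to decode a batch with $2^\nu$ evaluations.

For $g$ in slot $a$, write $2^{e_g}=\lambda_gh_g$ with positive integers $\lambda_g\le2^\rho$ and $h_g\le2^{|a|-1}$. We place the examples of each cycle of $g$ at ranks

$$p,\quad p+\lambda_gw_1,\quad\dots,\quad p+\lambda_g(w_1+\dots+w_{r-1}).$$

The last offset is less than $N/2$, so more than $N/2$ values of $p$ keep these ranks within $\{1,\dots,N\}$. Fewer than $N/(2b)$ ranks are already occupied, and each excludes at most $b$ values of $p$. Thus all cycles of the batch can be placed in turn without overlap. The other examples fill the remaining ranks in a fixed order. Let $W_0$ be the resulting rank sum.

To *rotate* a probe, move each of its examples to the rank of the next example in its cycle, and the last to the rank of the first. By Eq. (11), this adds $\lambda_g\phi_g$ to the rank sum. Different probes can be rotated independently.

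For $g$ in slot $a$, select $h_g$ of the $2^{|a|-1}$ subsets of $a$ of even size. For $\sigma\subseteq\{1,\dots,\nu\}$, let $f_g(\sigma)=1$ if $\sigma\cap a$ is selected, and $f_g(\sigma)=0$ otherwise. Evaluation $\sigma$ rotates exactly the probes with $f_g(\sigma)=1$, and returns

$$W(\sigma)=W_0+\sum_g\lambda_gf_g(\sigma)\phi_g.$$

For a function $f$ of $\sigma$ and a non-empty set $a$, define

$$\hat f(a)=2^{|a|-\nu}\sum_\sigma(-1)^{|\sigma\cap a|}f(\sigma).$$

This vanishes if $f$ is independent of some coordinate in $a$. For $g$ in slot $a$, we have $\hat f_g(a)=h_g$. Hence,

$$\hat W(a)=\sum_{g\text{ in slot }a}2^{e_g}\phi_g+\sum_{a'\supsetneq a}\ \sum_{g\text{ in slot }a'}\lambda_g\hat f_g(a)\phi_g. \tag{13}$$

Process the slots in decreasing order of $|a|$. The double sum is then known, so Eq. (13) gives $\sum_{g\text{ in slot }a}2^{e_g}v_g$. The $v_g$ are consecutive blocks of binary digits of this number. □

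When errors are rare, we combine Lemma 4 with repeated halving, as Bshouty does for coin weighing [1]. When errors are frequent, halving alone can lose a constant factor, and we finish with a hashing step.

**Proposition 3** *Assume that $(\log_2N)^5\le k\le N/2$. There is a deterministic adaptive algorithm, running in time polynomial in $N$, that finds every error set of size $k$ from at most*

$$(1+o(1))\frac L{\ln(N\sqrt k)} \tag{14}$$

*exact AUC values.*

*Proof.* Take $\nu=\lfloor\log_2(k/\ell^4)\rfloor$. Then $\nu\to\infty$ and $\rho+\nu/2=(1-o(1))\log_2(N\sqrt k)$. We will use $O(\ell)$ initial evaluations and $O(\ell)$ applications of Lemma 4. The initial evaluations and the additive terms in Eq. (12) total $O(\ell+k/\ell^2)=o(k/\ell)$, which is negligible in Eq. (14). It remains to keep the total number of bits in all probes below $(1+o(1))\log_2\binom Nk$.

*Initial blocks.* Partition the examples into $O(\ell)$ blocks on each of which $y^0$ is constant, with sizes that are powers of two not exceeding $N/(4b)$. To do so, use the largest such power repeatedly within each class of $y^0$, and expand the two remainders in binary.

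For a block $B$, rank $B$ first below and then above all other examples, keeping both internal orders fixed. If $B$ contains $m_B$ positive examples, the two rank sums differ by $Nm_B-|B|m$. Two evaluations thus give $m_B$, and hence $k_B=|B\cap D|$.

*Halving.* Blocks with $k_B=0$ need no further work. Split any other block of size at least two into equal halves $B'$ and $B''$, and match the halves by cycles of length two with step one. Oriented according to the value of $y^0$ on $B$, these cycles form a probe with value $2k_{B'}-k_B$. Lemma 4 applies with $\delta=2$ and

$$\beta_B=\lceil\log_2(k_B+1)\rceil\le\min\big(k_B,\,2\sqrt{k_B}\big).$$

We treat block sizes $s$ in decreasing order, with one application of the lemma for each size. There are at most $N/s$ blocks of size $s$. By the Cauchy-Schwarz inequality, the number of bits used for this size is at most

$$\min\big(k,\ 2\sqrt{kN/s}\big). \tag{15}$$

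*Case $N/k\ge\ell^{1/4}$.* We halve down to single examples, which determines $D$. Use the first bound in Eq. (15) for $2\le s\le N/k$, and the second for $s>N/k$. The total number of bits is at most

$$k\log_2(N/k)+7k\le(1+o(1))\log_2\binom Nk.$$

*Case $N/k<\ell^{1/4}$.* We halve only blocks of size greater than $b$. By Eq. (15), this uses $O(\sqrt{kN/b})=o(k)$ bits. It leaves $O(N/\ell)$ blocks, each of size at most $b$. For each block, list the $M_B=\binom{|B|}{k_B}\le N$ candidate labelings. Note that $\prod_BM_B\le\binom Nk$.

Consider a block $(i_1,\dots,i_r)$ with $M\ge2$ remaining candidates. The vectors $(y_{i_s}-y_{i_r})_{s<r}$ of the candidates are distinct, since all candidates have the same number of positive examples. Two such vectors differ in each coordinate by $0$, $\pm1$ or $\pm2$.

We make the block a single cycle and choose its steps $w_1,w_2,\dots$ in order. Take two candidates whose vectors last differ in coordinate $s$. Since $Q$ is odd, given the earlier steps, exactly one choice of $w_s\in[1,Q]$ makes their values (11) congruent modulo $Q$. We choose $w_s$ so that this happens for at most a fraction $1/Q$ of such pairs. This takes polynomial time.

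If $M_u$ candidates have value congruent to $u$, we then have

$$\sum_{u=0}^{Q-1}M_u(M_u-1)\le\frac{M(M-1)}Q. \tag{16}$$

It follows that $\sum_u(M_u-M/Q)^2\le M$. Learning the value of the cycle therefore leaves at most $M/Q+\sqrt M$ candidates.

We repeat this in rounds. While $M\ge Q^2$, each round divides $M$ by at least $Q/2$. Once $M<Q^2$, three further rounds leave at most $2Q$, then $2+\sqrt{2Q}$, and then $\sqrt Q$ candidates. In a fourth round, the right-hand side of Eq. (16) is less than one, so a single candidate remains. Block $B$ thus takes part in at most $\log_2M_B/\log_2(Q/2)+4$ rounds.

Each round is one application of Lemma 4 to all unfinished blocks, with $\delta=1$. There are $O(\sqrt\ell)$ rounds. A value lies in $[-bQ,bQ]$ and so occupies $\sqrt\ell+O(\log\ell)$ bits. The total number of bits is at most

$$(1+o(1))\sum_B\log_2M_B+O(N/\sqrt\ell)\le(1+o(1))\log_2\binom Nk+o(k).$$

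Since $\log_2\binom Nk\ge k$, this proves the proposition. □

When no reference classification is available, the rankings can even be fixed in advance.

**Proposition 4** *There is an explicit list of $(\frac23+o(1))N/\log_2N$ strict rankings whose exact AUC values, together with the class sizes, determine every labeling in polynomial time. The constant $2/3$ cannot be reduced, even by adaptive randomized procedures that succeed with a fixed positive probability on every labeling.*

*Proof.* Two fixed rankings give $y_1$, as for the initial blocks above. At stage $s=0,1,\dots$, match the next $2^s$ examples, or all that remain, with distinct examples among the first $2^s$. A new example $i$ and its partner $i'$ form a one-bit probe with value $y_i-y_{i'}$, where $y_{i'}$ has already been decoded.

Apply Lemma 4 at each of the $\lceil\ell\rceil$ stages with $\nu=\lfloor\log_2(N/\ell^4)\rfloor$. The rankings do not depend on any label. There are $N-1$ bits in all, $\rho+\nu/2=(\frac32-o(1))\ell$, and the additive terms total $O(N/\ell^2)$. This gives the upper bound. The lower bound is Proposition 1 with $y^0=0$, $k=\lfloor N/2\rfloor$ and $\Delta=1$. □

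## 6 Conclusion

We determined, to first order, the number of black-box evaluations needed to correct a classifier with $k\to\infty$ errors from error rates, from AUC values, or from both. Exact AUC values reduce this number by a factor of $1+2\ln N/\ln k$, and no procedure gains more. The gain is present even for classes of equal size, where the mean AUC equals the accuracy.

Our upper bounds use arbitrary rankings of a fixed sample. They do not show that optimizing the AUC within a restricted hypothesis class gives better predictions on new data. The lower bounds hold for every hypothesis class. We have not given a polynomial-time decoder matching the bounds for joint reports, for rounded reports, or for $k<(\log_2N)^5$.
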